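# Convergence of convex-concave saddle functions: a short proof of the Attouch-Azé-Wets theorem

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — Attouch, Azé and Wets showed that, on reflexive Banach spaces and under an upper modulation condition, proper lower semicontinuous convex functions Mosco-epi-converge if and only if their partial conjugates epi/hypo-converge in the extended sense. We give a short, self-contained proof. The duality theorems for epi-limits on which the original proof rests, Mosco's among them, are all replaced by one lemma, proved by separating an epigraph from a cone. The same lemma, applied with a weaker norm, gives the companion theorem for separable Banach spaces under the original qualification conditions.

*Key words :* Mosco convergence, epi/hypo-convergence, partial conjugation, saddle functions, separation.

RÉSUMÉ. — Attouch, Azé et Wets ont montré que, dans les espaces de Banach réflexifs et sous une condition de modulation supérieure, la convergence au sens de Mosco de fonctions convexes s.c.i. propres équivaut à l'épi/hypo-convergence étendue de leurs conjuguées partielles. On en donne une démonstration courte et autonome, fondée sur la séparation d'un épigraphe et d'un cône. Le même argument donne la variante relative aux espaces séparables, sous les conditions de qualification d'origine.

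*Classification A.M.S. :* 49 J 45, 49 N 15, 46 N 10.

---

Partial conjugation associates with a convex function of two variables a class of saddle functions, the Lagrangians of the corresponding minimization problem. The main theorem of Attouch, Azé and Wets [1] says that this correspondence is bicontinuous, for Mosco-epi-convergence on one side and extended epi/hypo-convergence on the other. The spaces are assumed reflexive, and the convex functions or their conjugates upper modulated.

The proof in [1] transfers inequalities between the convex functions and the saddle functions, and then calls on duality theorems that are quoted without proof. One implication uses Mosco's theorem. The other uses a formula for the conjugate of a weak epi-limit inferior. The nonreflexive companion result uses a third theorem, for mixed topologies. This is where the difficulty lies: when one of the two spaces is $\{0\}$, the main theorem is itself a form of Mosco's theorem.

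Our purpose is to give a complete proof in which one elementary lemma does the work of all three. If a point has no recovery sequence, then a fixed cone lies under infinitely many of the epigraphs. The separating hyperplanes have bounded slopes, and a weak limit of these slopes violates Fenchel's inequality. Section 1 contains this argument (Lemma 1.1). Section 2 fixes the notation for saddle functions. In Section 3 we prove the main theorem at full strength (Theorem 3.1), and then its companion for separable spaces (Theorem 3.2). Both carry the same numbers in [1]. We do not revisit the results of [1] on subdifferentials or its applications.

## 1. EPI-CONVERGENCE AND CONJUGATION: A SEPARATION LEMMA

The continuity of conjugation under epi-convergence was found by Wijsman [2] in finite dimensions, and extended by Mosco [3] and Joly [4]. Attouch [5] treats it through Moreau-Yosida approximates, and Azé [6] characterizes Mosco convergence by inf-convolutions. Beer [7] shortened Mosco's proof by a geometric argument, based on a topology for which conjugation is a homeomorphism. For recent work on the duality between strong and weak\* epi-limits, *see* [8]. What is needed here is a one-sided statement, since in one half of Theorem 3.1 no epi-limit is known to exist beforehand.

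All spaces are real. The letters $s$, $w$, $w^*$ stand for the norm, weak and weak\* topologies. A function is *proper* if it never equals $-\infty$ and is finite somewhere. As in [1], limits of functions are sequential:

$$\tau\text{-li}_e\, f^n(z)=\inf_{z_n\xrightarrow{\tau}z}\ \liminf_n f^n(z_n),\qquad \tau\text{-ls}_e\, f^n(z)=\inf_{z_n\xrightarrow{\tau}z}\ \limsup_n f^n(z_n).$$

We write $f=\tau\text{-lm}_e f^n$ when $\tau\text{-ls}_e f^n\le f\le\tau\text{-li}_e f^n$. The sequence $(f^n)$ *Mosco-epi-converges* to $f$ when

$$s\text{-ls}_e\, f^n\le f\le w\text{-li}_e\, f^n. \tag{1.1}$$

It is *upper modulated* when $\limsup_n f^n(z_n)<+\infty$ for some bounded sequence $(z_n)$.

The *extended lower closure* $\underline{\mathrm{cl}}\,f$ is the l.sc. regularization of $f$ if the latter never equals $-\infty$, and is the constant $-\infty$ otherwise. The *extended upper closure* is $\overline{\mathrm{cl}}\,f=-\underline{\mathrm{cl}}\,(-f)$. The operation $\underline{\mathrm{cl}}$ is monotone, and every continuous affine minorant of $f$ is a minorant of $\underline{\mathrm{cl}}\,f$.

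We rely on the following textbook facts (*see* [9], and [10], Theorem 5, for the last one).

- *Hahn-Banach.* In a normed space, two disjoint nonempty convex sets, one of them open, are separated by a closed hyperplane. A continuous linear form on a subspace extends to the whole space with the same norm.
- *Weak sequences.* If a normed space is reflexive or separable, every bounded sequence in its dual has a weak\* convergent subsequence. Weakly convergent sequences in a Banach space, and weak\* convergent sequences in its dual, are bounded.
- *Fenchel-Moreau.* For paired spaces, let $f^*(z^*)=\sup_z[\langle z,z^*\rangle-f(z)]$. If $f$ is convex with values in $\bar{\mathbb R}$, then $f^{**}=\underline{\mathrm{cl}}\,f$ for any locally convex topology consistent with the pairing. In particular, if $f$ is also proper and l.sc., then $f^*$ is proper and $f^{**}=f$.

LEMMA 1.1. — *Let $W$ be a reflexive or separable normed space, and let $g$, $g^n$ be proper convex functions on $W$. Assume that $((g^n)^*)$ is upper modulated in $W^*$, and that*

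$$g^*(z)\le\liminf_n\,(g^n)^*(z_n)\quad\text{whenever }(z_n)\text{ is bounded and }z_n\xrightarrow{w^*}z. \tag{1.2}$$

*Then every $p\in W$ is the strong limit of a sequence $(p_n)$ with $\limsup_n g^n(p_n)\le g(p)$.*

*Proof.* — We may suppose that $g(p)$ is finite. Put

$$\varphi_n(h)=g^n(p+h)-g(p),\qquad d_n=\inf_{h\in W}\ \max\{\|h\|,\varphi_n(h)\}\in[0,+\infty[.$$

It is enough to show that $d_n\to0$, for then we can take $p_n=p+h_n$, where $h_n$ attains the infimum within $1/n$.

Let $(a_n)$ be bounded in $W^*$ with $\limsup_n(g^n)^*(a_n)<+\infty$. Fenchel's inequality $g^n\ge\langle\cdot,a_n\rangle-(g^n)^*(a_n)$ gives a constant $C>0$ such that $\varphi_n(h)\ge-C(1+\|h\|)$ for all $h$ and all large $n$.

Suppose that $d_n>\varepsilon>0$ for infinitely many of these $n$. For each such $n$, with $R=C+1+C/\varepsilon$,

$$\varphi_n(h)\ge\varepsilon-R\|h\|\qquad\text{for all }h\in W. \tag{1.3}$$

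Indeed, if $\|h\|\le\varepsilon$, then $\varphi_n(h)>\varepsilon$ by the definition of $d_n$. If $\|h\|>\varepsilon$, then $(R-C)\|h\|\ge C+\varepsilon$, and the preceding lower bound applies.

Separate the epigraph of $\varphi_n$ from the open convex cone $\{(h,t):t<\varepsilon-R\|h\|\}$. The cone projects onto all of $W$, so the hyperplane is not vertical. Hence there are $z_n\in W^*$ and $\beta_n\in\mathbb R$ with

$$\varepsilon-R\|h\|\le\beta_n+\langle h,z_n\rangle\le\varphi_n(h)\qquad\text{for all }h\in W.$$

The left inequality gives $\beta_n\ge\varepsilon$ and $\|z_n\|\le R$. The right one then gives

$$(g^n)^*(z_n)\le\langle p,z_n\rangle-g(p)-\varepsilon.$$

Keep a subsequence along which $z_n\xrightarrow{w^*}z$, and set $z_n=z$ for all other indices. By (1.2), $g^*(z)\le\langle p,z\rangle-g(p)-\varepsilon$, which contradicts the definition of $g^*$. □

*Remark.* — In the reflexive case the conclusion is known: it is essentially the nontrivial half of the formula quoted from [4], [5] as Theorem 1.1 of [1]. Placing an affine function between a convex function and a cone is the classical sandwich argument, and separation of epigraphs is the basic tool of Beer's approach [7], [11].

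The proof is short for two reasons. It takes place in the space where the recovery sequence is sought, and there the uniform lower bound is just Fenchel's inequality. Moreover, $d_n$ measures the displacement and the excess in value at once. No regularized functions, diagonal argument or topology on a space of sets are needed.

## 2. SADDLE FUNCTIONS AND THEIR EPI/HYPO-LIMITS

The correspondence between convex functions and classes of saddle functions is due to Rockafellar [12]. Epi/hypo-convergence was introduced by Attouch and Wets [13]. Its relation to partial conjugation was pursued in [14] for augmented Lagrangians and by Bagh [15] for slice convergence; for nonconvex problems in finite dimensions, *see* [16]. We need only the definitions.

Let $X$ and $Y$ be Banach spaces. Throughout, $x\in X$, $u\in X^*$, $y\in Y$ and $v\in Y^*$. The space $X^*\times Y$ is paired with $X\times Y^*$ by $\langle x,u\rangle+\langle y,v\rangle$.

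By a *parent* we mean a proper convex function $F$ on $X^*\times Y$ that is l.sc. for $w^*\times s$, so that $F^{**}=F$. When $X$ is reflexive, this is ordinary lower semicontinuity. The class of $F$ is the interval $[\underline K,\overline K]$ of functions on $X^*\times Y^*$, where

$$\underline K(u,v)=\sup_x\,[\langle x,u\rangle-F^*(x,v)],\qquad \overline K(u,v)=\inf_y\,[F(u,y)-\langle y,v\rangle].$$

In other words, $K$ belongs to the class if and only if

$$\langle x,u\rangle-F^*(x,v)\ \le\ K(u,v)\ \le\ F(u,y)-\langle y,v\rangle\qquad\text{for all }x,u,y,v. \tag{2.1}$$

The class is nonempty by Fenchel's inequality.

We use two settings, one for each theorem. In each, $\theta$ is a topology on $X^*$ and $Y^*$, and $\theta'$ is a topology on $X$ and $Y$.

- **(R)** $X$ and $Y$ are reflexive, $\theta=s$ and $\theta'=w$.
- **(S)** $X$ and $Y$ are separable, $\theta=w^*$ and $\theta'=s$.

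In both settings $\theta$ is consistent with the pairings, and closures in $u$ or in $v$ are taken with respect to $\theta$. The function $\overline K(\cdot,v)$ is convex, being a partial infimum of a convex function, and its conjugate is $F^*(\cdot,v)$. The Fenchel-Moreau theorem therefore gives

$$\underline{\mathrm{cl}}_u\,\overline K=\underline K. \tag{2.2}$$

The epi/hypo-limits of a sequence $(K^n)$ are

$$(e_\theta/h_{w^*}\text{-ls}\,K^n)(u,v)=\sup_{v_n\xrightarrow{w^*}v}\ \inf_{u_n\xrightarrow{\theta}u}\ \limsup_n K^n(u_n,v_n),$$

$$(h_\theta/e_{w^*}\text{-li}\,K^n)(u,v)=\inf_{u_n\xrightarrow{w^*}u}\ \sup_{v_n\xrightarrow{\theta}v}\ \liminf_n K^n(u_n,v_n).$$

In setting (R) one may of course write $w$ for $w^*$.

Finally, there is a symmetry, already used in [1]. Exchange $X$ and $Y$, and replace $F$ and $K$ by

$$\Phi(v,x)=F^*(x,v),\qquad L(v,u)=-K(u,v). \tag{2.3}$$

Then $\Phi$ is a parent on $Y^*\times X$, and $\Phi^*(y,u)=F(u,y)$. Condition (2.1) for $(\Phi,L)$ is condition (2.1) for $(F,K)$. Applied to sequences, the substitution exchanges the two epi/hypo-limits, up to sign.

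## 3. BICONTINUITY OF PARTIAL CONJUGATION

Let $F$, $F^n$ be parents, and let $K\in[\underline K,\overline K]$ and $K^n\in[\underline K^n,\overline K^n]$ be members of their classes. Everything can be expressed through six inequalities:

$$\begin{array}{ll}
(a)\quad (\theta\times s)\text{-ls}_e\,F^n\le F, & (a^*)\quad (s\times\theta)\text{-ls}_e\,(F^n)^*\le F^*,\\[4pt]
(b)\quad \underline{\mathrm{cl}}_u\,(e_\theta/h_{w^*}\text{-ls}\,K^n)\le K, & (b^*)\quad K\le\overline{\mathrm{cl}}^{\,v}(h_\theta/e_{w^*}\text{-li}\,K^n),\\[4pt]
(c)\quad F^*\le(\theta'\times w^*)\text{-li}_e\,(F^n)^*,\qquad & (c^*)\quad F\le(w^*\times\theta')\text{-li}_e\,F^n.
\end{array}$$

The symmetry (2.3) exchanges the two columns. Lemma 3.3 below checks directly from (2.1) that, in both settings,

$$(a)\Rightarrow(b)\Rightarrow(c),\qquad\text{and hence}\qquad(a^*)\Rightarrow(b^*)\Rightarrow(c^*). \tag{3.1}$$

The role of Lemma 1.1 is to lead back from $(c)$ to $(a)$.

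THEOREM 3.1 ([1]). — *Let $X$ and $Y$ be reflexive Banach spaces, and let $F$, $F^n$ be proper l.sc. convex functions on $X^*\times Y$. Assume that $(F^n)$ or $((F^n)^*)$ is upper modulated. Then the following are equivalent:*

(i) *$F^n$ Mosco-epi-converges to $F$;*

(ii) *for all $K\in[\underline K,\overline K]$ and $K^n\in[\underline K^n,\overline K^n]$,*

$$\underline{\mathrm{cl}}_u\,(e_s/h_w\text{-ls}\,K^n)\ \le\ K\ \le\ \overline{\mathrm{cl}}^{\,v}(h_s/e_w\text{-li}\,K^n).$$

*Proof.* — Fix $K$ and $K^n$, and work in setting (R). Statement (i) is $(a)$ together with $(c^*)$, and the inequalities in (ii) are $(b)$ and $(b^*)$. Lemma 1.1, applied to $F^n$ on $X^*\times Y$ and to $(F^n)^*$ on $X\times Y^*$, says that

$$(c)\Rightarrow(a)\quad\text{if }((F^n)^*)\text{ is upper modulated}, \tag{3.2}$$

$$(c^*)\Rightarrow(a^*)\quad\text{if }(F^n)\text{ is upper modulated}. \tag{3.3}$$

Since $F$ is finite somewhere, $(a)$ makes $(F^n)$ upper modulated. Likewise $(a^*)$ makes $((F^n)^*)$ upper modulated.

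(i) ⇒ (ii). By $(a)$, the sequence $(F^n)$ is upper modulated, so (3.3) gives $(a^*)$. Now (3.1) gives $(b)$ and $(b^*)$.

(ii) ⇒ (i). By (3.1), both $(c)$ and $(c^*)$ hold. If $(F^n)$ is upper modulated, then (3.3) gives $(a^*)$, so $((F^n)^*)$ is upper modulated too. The latter therefore holds under either hypothesis, and (3.2) gives $(a)$. □

*Remarks.* — 1. The proof shows that a single choice of $K$ and $(K^n)$ in (ii) suffices. The modulation hypothesis is used only for (ii) ⇒ (i), where an example in [1] shows that it cannot be dropped.

2. Mosco's theorem comes out as a by-product. Under (i) all six inequalities hold, and $(a^*)$ with $(c)$ is the Mosco-epi-convergence of $(F^n)^*$ to $F^*$.

For spaces that need not be reflexive, [1] replaces upper modulation by the following qualification conditions, which (2.3) exchanges.

$(\mathscr H)$ There is $r>0$ such that, for every sequence $(y_n)$ with $\|y_n\|\le r$, some bounded sequence $(u_n)$ satisfies $\limsup_n F^n(u_n,y_n)<+\infty$.

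$(\mathscr H^*)$ There is $r>0$ such that, for every sequence $(x_n)$ with $\|x_n\|\le r$, some bounded sequence $(v_n)$ satisfies $\limsup_n(F^n)^*(x_n,v_n)<+\infty$.

In the next statement, lower semicontinuity refers to $w^*\times s$. This is also the sense required in [1], where the proof uses $(F^n)^{**}=F^n$.

THEOREM 3.2 ([1]). — *Let $X$ and $Y$ be separable Banach spaces, and let $F$, $F^n$ be proper l.sc. convex functions on $X^*\times Y$. If $F=(w^*\times s)\text{-lm}_e\,F^n$ and $\mathscr H$ holds, then for all $K\in[\underline K,\overline K]$ and $K^n\in[\underline K^n,\overline K^n]$,*

$$\underline{\mathrm{cl}}_u\,(e_{w^*}/h_{w^*}\text{-ls}\,K^n)\ \le\ K\ \le\ \overline{\mathrm{cl}}^{\,v}(h_{w^*}/e_{w^*}\text{-li}\,K^n). \tag{3.4}$$

*Conversely, (3.4) and $\mathscr H^*$ imply $F=(w^*\times s)\text{-lm}_e\,F^n$.*

*Proof.* — In setting (S), the epi-convergence is again $(a)$ with $(c^*)$, and (3.4) is $(b)$ with $(b^*)$. By Lemma 3.4 below, $(c)\Rightarrow(a)$ under $\mathscr H^*$. By symmetry, $(c^*)\Rightarrow(a^*)$ under $\mathscr H$. Both assertions now follow from (3.1). □

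Two lemmas remain to be proved. The first condenses the computations of [1], Lemma 3.3, parts (i) and (iv). The second is needed only for Theorem 3.2.

LEMMA 3.3. — *In either setting, $(a)\Rightarrow(b)\Rightarrow(c)$.*

*Proof.* — Write $E=e_\theta/h_{w^*}\text{-ls}\,K^n$. Each pairing below involves one strongly convergent sequence and one weakly or weak\* convergent sequence, so it passes to the limit.

$(a)\Rightarrow(b)$. Let $v_n\xrightarrow{w^*}v$, $u_n\xrightarrow{\theta}u$ and $y_n\xrightarrow{s}y$. The right half of (2.1) gives

$$\limsup_n K^n(u_n,v_n)\le\limsup_n F^n(u_n,y_n)-\langle y,v\rangle.$$

Take the infimum over $(u_n,y_n)$, then the supremum over $(v_n)$. By $(a)$, we get $E(u,v)\le F(u,y)-\langle y,v\rangle$ for every $y$. Thus $E\le\overline K$, and (2.2) gives $\underline{\mathrm{cl}}_uE\le\underline K\le K$.

$(b)\Rightarrow(c)$. Let $x_n\xrightarrow{\theta'}x$ and $v_n\xrightarrow{w^*}v$, and let $\gamma$ be a real number greater than $\liminf_n(F^n)^*(x_n,v_n)$. Whenever $u_n\xrightarrow{\theta}u$, the left half of (2.1) gives

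$$\limsup_n K^n(u_n,v_n)\ge\langle x,u\rangle-\gamma.$$

So $\langle x,\cdot\rangle-\gamma$ is a continuous affine minorant of $E(\cdot,v)$, and hence of its extended closure. By $(b)$ and (2.1),

$$\langle x,u\rangle-\gamma\le K(u,v)\le F(u,y)-\langle y,v\rangle\qquad\text{for all }u,y.$$

This says that $F^*(x,v)\le\gamma$, which proves $(c)$. □

LEMMA 3.4. — *In setting (S), $(c)$ and $\mathscr H^*$ imply $(a)$.*

*Proof.* — We use the standard device of metrizing weak\* convergence on bounded sets. Choose $(e_k)$ in $X$ with dense linear span and $\sum_k\|e_k\|<+\infty$. Let $W$ be the space $X^*\times Y$ with the norm

$$N(u,y)=\sum_k|\langle e_k,u\rangle|+\|y\|.$$

It is isometric to a subspace of $\ell^1\times Y$, and so it is separable. By Hahn-Banach, each element of $W^*$ of norm at most $R$ is the pairing with some $(x,v)\in X\times Y^*$, where $\|v\|\le R$ and $x$ belongs to

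$$Q_R=\Big\{\sum_k t_ke_k:\ |t_k|\le R\text{ for all }k\Big\}.$$

Thus conjugates computed on $W$ are the restrictions to $W^*$ of the usual ones.

The set $Q_R$ is norm compact, being a continuous image of $[-R,R]^{\mathbb N}$. A bounded weak\* convergent sequence in $W^*$ therefore converges for $s\times w^*$, and $(c)$ gives (1.2) for $g^n=F^n$, $g=F$. Also, each $(0,v)$ lies in $W^*$ and has norm $\|v\|$. So $\mathscr H^*$, with $x_n=0$, shows that $((F^n)^*)$ is upper modulated in $W^*$.

Let $F(u,y)$ be finite. Lemma 1.1 gives $(u_n,y_n)$ such that

$$N(u_n-u,\,y_n-y)\to0,\qquad\limsup_nF^n(u_n,y_n)\le F(u,y).$$

Then $y_n\to y$ strongly and $\langle e_k,u_n\rangle\to\langle e_k,u\rangle$ for every $k$. To conclude that $u_n\xrightarrow{w^*}u$, it suffices to bound $(u_n)$. Choose $x_n$ with $\|x_n\|\le r$ and $\langle x_n,u_n\rangle\ge\frac r2\|u_n\|$, and take $(v_n)$ from $\mathscr H^*$. By Fenchel's inequality,

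$$\tfrac r2\|u_n\|\le F^n(u_n,y_n)+(F^n)^*(x_n,v_n)-\langle y_n,v_n\rangle,$$

and the right side is bounded above for large $n$. □
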